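# An Exact Formula for the Best Price of Anarchy of Local Tolls in Heterogeneous Routing Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonatomic routing games on directed multicommodity networks with finitely many types of vehicles. Edge costs are continuous, positive, and nondecreasing in the flow of each type. Types may differ in their sensitivity to tolls, and they are grouped into classes whose members must pay the same toll. For every family of such costs, we determine the infimum of the worst-case price of anarchy over all continuous, nonnegative local tolls. Suppose that costs depend only on the total flow of each class, and that the types in a class share their sensitivity or, alternatively, their costs. The infimum then equals the supremum of the ratio of an edge's social cost to its convex envelope. We prove that finding a flow within any smaller factor of the optimum is NP-hard, even on acyclic networks of identical edges. In this setting, unless P = NP, local tolls therefore come arbitrarily close to the guarantee of any polynomial-time planner who routes every vehicle. For hidden values of time, polynomial latencies with nonnegative coefficients, and social cost measured in money, an optimal local toll is the marginal delay priced at one explicit reference value of time.

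## 1 Introduction

### 1.1 Motivation

When all vehicles are alike and the social cost is convex, a local rule makes selfish routing efficient. Each road charges the delay that one more vehicle inflicts on the others [2]. The rule needs no knowledge of the network or of the demand.

Heterogeneous traffic creates three difficulties.

- *Nonconvexity.* Already with two values of time and an affine latency, the social cost is not convex. Marginal-cost tolls can then sustain inefficient equilibria.
- *Indistinguishable types.* A toll gate can tell a truck from a car, but it cannot tell a business trip from a leisure trip.
- *Unequal sensitivities.* The same toll affects different drivers differently.

Farokhi, Krichene, Bayen, and Johansson [1] designed local tolls that give a game with two equally sensitive types a potential function, whether or not the types can be distinguished. They also bounded the price of anarchy by two for affine costs with a symmetric positive semidefinite coefficient matrix. They left more types and unequal sensitivities for future work. We address the questions behind that program. How efficient can local tolls make heterogeneous traffic? How much more could a planner achieve with full information and full control?

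### 1.2 Related Work

Marginal-cost tolls for several types go back to Dafermos [3]; see [4] for the nonconvexity caused by different values of time. For drivers who differ in their value of time, an optimal flow can be enforced by type-independent tolls [5–8]. Those tolls are computed from the network, the demand, and the optimal flow itself.

Brown and Marden studied local tolls for unknown sensitivities, with total latency as the objective. They used a geometric-mean scaling of the marginal-cost toll on affine parallel networks [9], and showed that very large tolls approach efficiency [10]. Proposition 4.4 and Theorem 4.3(b) below are related to these two ideas. For mixed autonomy, type-independent tolls cannot always enforce the optimum [11]. Lazar and Pedarsani [12] gave upper and lower bounds for such tolls under affine latencies, and showed that marginal-cost tolls can be inefficient.

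The closest result in spirit is due to Paccagnan and Gairing [17]. They proved that taxes attain the NP-hardness threshold of the social cost in *atomic* congestion games with one type. Their taxes depend on the whole instance, and their hardness proof uses general strategy sets. In that model local taxes fall short of the threshold [16].

Our upper bounds use smoothness inequalities [13], and their tightness follows the duality approach of [14–16]. The hardness proof adapts the partition systems of Feige [18], which are also used in [17]. The use of large girth to exclude unintended paths is familiar from Andrews and Zhang [19].

### 1.3 Contributions of the Article

Throughout, there are finitely many types, costs are continuous, positive, and nondecreasing, and tolls are continuous and nonnegative. Worst cases range over all directed multicommodity networks.

First, we give a necessary and sufficient condition for a local toll rule to have a given price of anarchy (Theorem 3.5). It implies that a rule is efficient on all networks exactly when it makes the social cost a convex weighted potential.

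Second, we obtain a formula for the best price of anarchy of local tolls, for arbitrary classes and sensitivities (Theorem 4.2).

Third, we show that hidden preferences cost nothing in the worst case. Suppose that costs depend only on class totals, and that either sensitivities or costs are constant within classes. Then the formula reduces to the *convexity gap* of the edge social cost, and the tolls need only count vehicles (Theorem 4.3).

Fourth, we prove that beating the convexity gap is NP-hard for every cost map (Theorem 5.1). Under the conditions of Theorem 4.3, and unless P = NP, a polynomial-time planner thus gains nothing in the worst case by knowing all types and dictating all routes.

We evaluate the formula for hidden values of time and for hidden platooning ability. In the second example congestion depends on the hidden type, and indistinguishability has a price.

### 1.4 Article Organization

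Section 2 defines the game. Section 3 characterizes the price of anarchy of a given rule, and Section 4 optimizes over rules. Section 5 proves the hardness result. Section 6 gives numerical values, and Section 7 concludes.

## 2 A Heterogeneous Routing Game with Local Tolls

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$. Inequalities between vectors are componentwise, $\mathbf 1$ is the all-ones vector, and $\mathbf e_\theta$ is a unit vector. For a nonnegative function $c$ on the nonnegative orthant, the *convex envelope* $\hat c(x)$ is the infimum of $\sum_j\lambda_jc(y_j)$ over all finite convex combinations $x=\sum_j\lambda_jy_j$ with $y_j\ge0$. It is the largest convex function below $c$.

### 2.2 Problem Formulation

We use the model of [1]. There are a finite set $\Theta$ of types, a directed graph (parallel edges are allowed), and finitely many commodities. Each commodity has a source, a destination, and a demand of each type. A feasible flow $f$ splits each demand among the paths from its source to its destination. All such paths are admissible.

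The flow puts a load $\phi_e\in\mathbb R^\Theta_{\ge0}$ on edge $e$, where a vehicle of type $\theta$ incurs the cost $\ell_e^\theta(\phi_e)$. The cost maps $\ell_e$ belong to a nonempty family $\mathcal L$.

**Assumption 2.1.** Every $\ell\in\mathcal L$ maps $\mathbb R^\Theta_{\ge0}$ to $\mathbb R^\Theta_{>0}$, is continuous, and is nondecreasing in each argument.

The social cost, which excludes tolls, is
$$C(f)=\sum_e c_{\ell_e}(\phi_e),\qquad c_\ell(x)=x\cdot\ell(x).$$
We drop the subscript $\ell$ when it is clear. Assumption 2.1 gives $\ell(0)\cdot x\le\hat c(x)\le c(x)$.

The types are partitioned into *classes* $\Theta_1,\dots,\Theta_m$, and $i(\theta)$ denotes the class of $\theta$. Types in one class are indistinguishable. Type $\theta$ has sensitivity $\gamma_\theta>0$ to tolls.

**Definition 2.2 (Local Toll Rule).** A local toll rule $\tau$ assigns a continuous map $\tau_\ell:\mathbb R^\Theta_{\ge0}\to\mathbb R^m_{\ge0}$ to each $\ell\in\mathcal L$. On an edge with cost map $\ell$ and load $x$, type $\theta$ perceives the cost
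$$g_\ell^\theta(x)=\ell^\theta(x)+\gamma_\theta\,\tau_\ell^{i(\theta)}(x).$$

As in [1], a toll may depend on the aggregate composition of the traffic even when individual types cannot be identified. Theorem 4.3 will not need this freedom.

A feasible flow is a *Nash equilibrium* if each type of each commodity uses only paths of least perceived cost. Equivalently,
$$\sum_e g_{\ell_e}^\theta(\phi_e)\,(\bar\phi_e^\theta-\phi_e^\theta)\ge0 \tag{1}$$
for every $\theta$ and every feasible flow $\bar f$ with loads $\bar\phi_e$. An equilibrium exists because the perceived costs are continuous [20].

**Definition 2.3 (Price of Anarchy).** $\mathrm{PoA}(\tau)$ is the supremum of $C(f)/\min_{\bar f}C(\bar f)$ over all games with cost maps in $\mathcal L$ and all their Nash equilibria $f$ under $\tau$, with $0/0=1$.

**Definition 2.4 (Convexity Gap).**
$$\rho(\mathcal L)=\sup_{\ell\in\mathcal L}\ \sup_{x\ne0}\ \frac{c_\ell(x)}{\hat c_\ell(x)}.$$

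### 2.3 Examples: Values of Time and Platooning

Both examples have a single class, $\gamma_\theta=1$, and an integer $p\ge1$.

*Hidden values of time.* Let $\ell^\theta(x)=v_\theta\,\xi(\Phi)$, where $\Phi=\sum_\theta x^\theta$. The latency $\xi$ is any polynomial of degree at most $p$ with nonnegative coefficients and $\xi(0)>0$. The smallest and largest values of time satisfy $0<v_-<v_+$. The social cost is the money value of all time spent.

*Hidden platooning ability.* There are two types, and
$$\ell^1(x)=\ell^2(x)=\beta+\alpha(x_1+\kappa x_2)^p,\qquad \alpha,\beta>0,$$
where $x_1,x_2$ are their loads. Vehicles of type 2 cannot platoon and occupy $\kappa>1$ times as much road. The parameters $\alpha,\beta$ vary between edges, while $\kappa$ and $p$ are fixed.

## 3 Price of Anarchy of a Local Toll Rule

### 3.1 Networks with Prescribed Paths

Both of our lower bounds need networks in which each commodity has exactly the paths intended for it.

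A *choice system* is a finite bipartite multigraph between *agents* and *resources*. We call its edges *arcs*. The arcs at each agent are divided among one or more *options*, some of which may be empty. Two parallel arcs count as a cycle of length two.

**Lemma 3.1.** Consider a choice system with degrees at most $\Delta$ and no cycle of length at most $2\Delta^2$. Give each resource a positive integer length. There is an acyclic network with the following properties.

- Each resource is a directed chain of the given length, and these chains are disjoint. All other edges are called *connectors*.
- Each agent has a source and a destination, and the paths between them correspond bijectively to its options.
- The path of an option consists of the chains of its resources and of connectors private to that option.

The number of connectors does not depend on the lengths. The construction takes time polynomial in the size of the system and the lengths.

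*Proof.* A resource shares an agent with at most $\Delta(\Delta-1)$ others. Greedily assign levels in $[\Delta^2]$ so that resources sharing an agent have different levels. Give each agent $a$ new vertices $s_a,t_a$. For each option of $a$, use new connectors to join $s_a$, the chains of that option in increasing order of level, and $t_a$. The resulting network is acyclic.

Any path from $s_a$ to $t_a$ traverses distinct resources $b_1,\dots,b_k$, where $k\le\Delta^2$. Its connectors belong to agents $a=a_0,a_1,\dots,a_k=a$. If all these agents equal $a$, the path is that of an option, because the options of $a$ share no resource.

Otherwise, let $j$ be the first index with $a_j\ne a$. The closed walk $a_0,b_1,a_1,\dots,b_k,a_k$ uses the arc between $a$ and $b_j$ exactly once. It therefore contains a cycle of length at most $2\Delta^2$, a contradiction. $\square$

We remove short cycles by *lifting*. Color the arcs so that arcs with a common endpoint have different colors, and assign a permutation $\omega_j$ of $[n]$ to each color $j$. The lift has $n$ copies of every agent and resource. An arc of color $j$ between agent $a$ and resource $b$ becomes the $n$ arcs between $(a,\omega_j(w))$ and $(b,w)$, each placed in the same option as the original arc. Every vertex of the lift meets exactly one copy of each arc at the original vertex.

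A word in the symbols $\omega_j^{\pm1}$ is *reduced* if no symbol is next to its own inverse.

**Lemma 3.2.** If a resource $(b,w)$ lies on a cycle of length at most $L$ in the lift, then $w$ is fixed by a nonempty reduced word of length at most $L$.

*Proof.* Follow the cycle from $(b,w)$. Each arc applies some $\omega_j^{\pm1}$ to the second coordinate. Consecutive arcs are copies of distinct arcs with a common endpoint, so their colors differ. $\square$

### 3.2 A Necessary and Sufficient Condition

For $r\ge1$ and weights $d\in\mathbb R^\Theta_{>0}$, consider the inequality
$$c_\ell(x)+\sum_\theta d_\theta\,g_\ell^\theta(x)\,(y^\theta-x^\theta)\le r\,c_\ell(y). \tag{2}$$

**Lemma 3.3.** If $\mathrm{PoA}(\tau)\le r$, then for some $d\in\mathbb R^\Theta_{>0}$, inequality (2) holds for all $\ell\in\mathcal L$ and $x,y\ge0$.

*Proof.* Let $\mathcal K\subseteq\mathbb R\times\mathbb R^\Theta$ be the convex cone generated by the vectors
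$$\Big(c_\ell(x)-rc_\ell(y),\ \big(g_\ell^\theta(x)(y^\theta-x^\theta)\big)_{\theta\in\Theta}\Big).$$
We claim that $\mathcal K$ contains no vector with all coordinates positive. Otherwise there are finitely many triples $(\ell_j,x_j,y_j)$ and numbers $\lambda_j>0$ such that
$$\sum_j\lambda_jc_{\ell_j}(x_j)>r\sum_j\lambda_jc_{\ell_j}(y_j),\qquad \sum_j\lambda_jg_{\ell_j}^\theta(x_j)(y_j^\theta-x_j^\theta)>0\quad\forall\theta. \tag{3}$$
By continuity and scaling, we may assume that the $\lambda_j$ are integers and that all $Qx_j^\theta$ and $Qy_j^\theta$ are positive integers, for some integer $Q$.

Form a choice system with one agent for each type $\theta$ and one resource for each $j$. Agent $\theta$ has two options. The first has $Qx_j^\theta$ arcs to resource $j$, and the second has $Qy_j^\theta$ such arcs. Let $\Delta$ be the maximum degree, and give every arc its own color.

Free groups are residually finite. Hence there is a finite group, generated by one element per color, in which no nonempty reduced word of length at most $2\Delta^2$ is the identity. Let $n$ be its order, and lift the system using left multiplication by these generators. By Lemma 3.2, Lemma 3.1 applies to the lift.

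Make each copy of resource $j$ a chain of $J\lambda_j$ edges with cost map $\ell_j$, where $J$ is a large integer. Give the connectors any fixed map in $\mathcal L$. Each copy of agent $\theta$ has demand $1/Q$, all of type $\theta$.

If every agent takes its first option, each copy of resource $j$ has load $x_j$. For type $\theta$, the perceived cost of the second path then exceeds that of the first by
$$JQ\sum_j\lambda_jg_{\ell_j}^\theta(x_j)(y_j^\theta-x_j^\theta)+O(1)\qquad(J\to\infty).$$
So this flow is an equilibrium for large $J$, and it costs at least $nJ\sum_j\lambda_jc_{\ell_j}(x_j)$. The flow in which every agent takes its second option costs $nJ\sum_j\lambda_jc_{\ell_j}(y_j)+O(1)$. By (3), $\mathrm{PoA}(\tau)>r$. This contradiction proves the claim.

Now separate $\mathcal K$ from the open positive orthant. This gives a nonzero $(d_0,d)\ge0$ such that
$$d_0\big(c_\ell(x)-rc_\ell(y)\big)+\sum_\theta d_\theta g_\ell^\theta(x)(y^\theta-x^\theta)\le0$$
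for all $\ell,x,y$. Taking $x=0$ and $y=\mathbf 1$ shows that $d_0>0$, so we normalize $d_0=1$. Taking $x=\mathbf e_\theta$ and $y=0$ shows that $d_\theta>0$. $\square$

**Lemma 3.4.** If some $d\in\mathbb R^\Theta_{>0}$ satisfies (2) for all $\ell,x,y$, then $\mathrm{PoA}(\tau)\le r$.

*Proof.* For feasible flows $f,\bar f$, summing (2) over the edges gives
$$C(f)\le rC(\bar f)+\sum_\theta d_\theta\sum_e g_{\ell_e}^\theta(\phi_e)(\phi_e^\theta-\bar\phi_e^\theta). \tag{4}$$
If $f$ is an equilibrium, the last term is nonpositive by (1). $\square$

Together, the two lemmas prove the following.

**Theorem 3.5.** Under Assumption 2.1, $\mathrm{PoA}(\tau)\le r$ if and only if some $d\in\mathbb R^\Theta_{>0}$ satisfies (2) for all $\ell\in\mathcal L$ and $x,y\ge0$.

Potential functions were sought in [1] for tractability. They are also necessary for efficiency.

**Corollary 3.6.** $\mathrm{PoA}(\tau)=1$ if and only if every $c_\ell$ is convex and there is $d\in\mathbb R^\Theta_{>0}$ with $\partial c_\ell/\partial x^\theta=d_\theta g_\ell^\theta$ on the open orthant, for all $\ell$ and $\theta$.

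*Proof.* For $r=1$, inequality (2) says that $(d_\theta g^\theta_\ell(x))_\theta$ is a subgradient of $c_\ell$ at every $x$. Then $c_\ell$ is convex, and a continuous selection of subgradients is the gradient in the interior. Conversely, the gradient inequality gives (2) for interior $x$, and continuity extends it to the boundary. $\square$

**Remark 3.7.** The guarantee does not require drivers to reach an equilibrium. Averaged over a sequence of daily flows, the last term of (4) is a weighted sum of regrets against the fixed flow $\bar f$. If the average regrets vanish, the long-run average social cost is at most $r$ times the optimum.

## 4 Optimal Local Tolls

### 4.1 Definition and Results

For $d\in\mathbb R^\Theta_{>0}$, define the weighted class totals
$$(B_dx)_i=\sum_{\theta\in\Theta_i}d_\theta\gamma_\theta x^\theta .$$

**Definition 4.1.** Let $\rho^*(\mathcal L)=\inf_{d\in\mathbb R^\Theta_{>0}}R(d)$, where
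$$R(d)=\sup\left\{\frac{c_\ell(x)+\sum_\theta d_\theta\ell^\theta(x)(y^\theta-x^\theta)}{\hat c_\ell(y)}\ :\ \ell\in\mathcal L,\ \ x,y\ge0,\ \ y\ne0,\ \ B_dy\ge B_dx\right\}.$$

This quantity involves neither networks nor tolls. Taking $x=y$ shows that $\rho^*(\mathcal L)\ge\rho(\mathcal L)$.

**Theorem 4.2.** Under Assumption 2.1, for arbitrary classes and sensitivities,
$$\inf_\tau\mathrm{PoA}(\tau)=\rho^*(\mathcal L),$$
where $\tau$ ranges over all local toll rules.

*Proof.* Suppose that $\mathrm{PoA}(\tau)\le r$, and take $d$ from Theorem 3.5. The left side of (2) is affine in $y$, so (2) remains true with $\hat c(y)$ in place of $c(y)$. The tolls contribute $\tau_\ell(x)\cdot(B_dy-B_dx)$ to the left side, which is nonnegative when $B_dy\ge B_dx$. Hence $R(d)\le r$.

Conversely, fix $d$ with $R=R(d)<\infty$, a number $r>R$, and $\ell\in\mathcal L$. For a toll vector $t\in\mathbb R^m_{\ge0}$, set
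$$G^\theta(x,t)=d_\theta\big(\ell^\theta(x)+\gamma_\theta t_{i(\theta)}\big),\qquad H(x,t)=c(x)-G(x,t)\cdot x .$$
Call $t$ *valid at* $x$ if $H(x,t)+G(x,t)\cdot y\le rc(y)$ for all $y\ge0$. This is inequality (2). The valid vectors at $x$ form a convex set. We show that every $x_0$ has a neighborhood in the orthant on which a single vector is valid.

*Case $x_0\neq0$.* The convex function
$$y\mapsto R\hat c(y)-H(x_0,0)-G(x_0,0)\cdot y$$
is nonnegative on $\{y\ge0:B_dy\ge B_dx_0\}$. These constraints can be satisfied strictly. Lagrange duality therefore gives $t\ge0$ such that
$$H(x_0,t)+G(x_0,t)\cdot y\le R\hat c(y)\qquad\forall y\ge0 .$$
Let $t'=t+\eta\mathbf 1$ with $\eta>0$ small. Since $x_0\ne0$, the strict inequalities
$$H(x,t')<H(x_0,t),\qquad G(x,t')<G(x_0,t)+(r-R)\ell(0)$$
hold at $x=x_0$, and hence near it. As $\ell(0)\cdot y\le c(y)$, the vector $t'$ is valid there.

*Case $x_0=0$.* Put $h_\theta=d_\theta\gamma_\theta$, and let $\theta,\theta'$ belong to the same class. In the definition of $R$, take $x=\varepsilon\mathbf e_\theta/h_\theta$ or $x=0$, and take $y=\varepsilon\mathbf e_{\theta'}/h_{\theta'}$. Letting $\varepsilon\to0$ gives
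$$\max\left\{0,\ \frac{(1-d_\theta)\ell^\theta(0)}{h_\theta}\right\}\le\frac{(R-d_{\theta'})\ell^{\theta'}(0)}{h_{\theta'}}.$$
Let $t_i$ be the minimum of the right side over $\theta'\in\Theta_i$. Then $t\ge0$ and $\ell(0)\le G(0,t)\le R\ell(0)$.

For $t'=t+\eta\mathbf 1$ with $\eta>0$ small, and for $x$ near $0$, it follows that $\ell(x)\le G(x,t')\le r\ell(0)$. Thus $H(x,t')\le0$ and $G(x,t')\cdot y\le rc(y)$, so $t'$ is valid.

A partition of unity subordinate to these neighborhoods combines the constant vectors into a continuous map $\tau_\ell$ that is valid everywhere. The same $d$ and $r$ serve all $\ell\in\mathcal L$, so Lemma 3.4 gives $\mathrm{PoA}(\tau)\le r$. $\square$

We next give conditions under which indistinguishability does no harm. The *class totals* of $x$ are the sums $\sum_{\theta\in\Theta_i}x^\theta$.

**Theorem 4.3 (Hidden Preferences).** In addition to Assumption 2.1, suppose that every $\ell\in\mathcal L$ depends only on the class totals, and that one of the following holds:

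(a) within every class, all types have the same sensitivity;

(b) within every class, all types have the same cost $\ell^\theta$, for each $\ell\in\mathcal L$.

Then $\rho^*(\mathcal L)=\rho(\mathcal L)$. Moreover, for every $r>\rho(\mathcal L)$, some local rule that depends only on the class totals has $\mathrm{PoA}(\tau)\le r$.

*Proof.* Take $d=\mathbf 1$ in case (a), and $d_\theta=\eta/\gamma_\theta$ with $\eta>0$ in case (b). In both cases, $B_dy\ge B_dx$ says that every class total of $y$ is at least that of $x$. This implies $\ell(x)\le\ell(y)$.

In case (a), the numerator in Definition 4.1 equals $\ell(x)\cdot y\le c(y)$. In case (b), $c$ is a nondecreasing function of the class totals, so the numerator is at most $(1+\eta/\min_\theta\gamma_\theta)\,c(y)$, and we let $\eta\to0$. Hence $\rho^*\le\rho$ in both cases.

For the last claim, choose such a $d$ with $R(d)<r$, and take the rule constructed in Theorem 4.2. Let $\tilde x$ be obtained from $x$ by moving the whole load of each class to a fixed type with the smallest $d_\theta$ in that class. Then $G(x,t)=G(\tilde x,t)$ and $H(x,t)\le H(\tilde x,t)$, with equality in case (a). So $\tau_\ell(\tilde x)$ is valid at $x$, and it depends only on the class totals. $\square$

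If all types are distinguishable, the additional hypotheses hold automatically. For example, take the two-type affine costs of [1], with slopes $\alpha_{\theta\theta'}\ge0$, positive $\alpha_{11},\alpha_{22}$, and positive constant terms. For one such map, without any symmetry assumption,
$$\rho^*=\rho=\max\Big\{1,\ \frac{1+\chi}{2}\Big\},\qquad \chi=\frac{\alpha_{12}+\alpha_{21}}{2\sqrt{\alpha_{11}\alpha_{22}}}.$$
Indeed, after rescaling the loads, the quadratic part of $c$ is $z_1^2+2\chi z_1z_2+z_2^2$. It is convex if $\chi\le1$. Otherwise it lies between $(z_1+z_2)^2$ and $\frac{1+\chi}2(z_1+z_2)^2$. The gap is approached at the midpoint of $(T,0)$ and $(0,T)$ as $T\to\infty$.

### 4.2 Examples: Values of Time and Platooning

In both examples of Section 2.3, an explicit toll attains the infimum. For the first, put $z_\pm=v_\pm^{1/(p+1)}$ and
$$s=\frac{z_-z_+(z_+^p-z_-^p)}{p\,(z_+-z_-)},\qquad A=\frac{v_+-v_-}{z_+-z_-},\qquad \rho_p=\frac{A^{p+1}}{(p+1)^{p+1}s^p}. \tag{5}$$

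**Proposition 4.4 (Hidden Values of Time).** In the first example, $\rho^*=\rho=\rho_p$, and the toll $\tau=s\,\Phi\,\xi'(\Phi)$ has price of anarchy exactly $\rho_p$. The marginal social cost toll $\xi'(\Phi)\sum_\theta v_\theta x^\theta$ has price of anarchy at least $(v_-+v_+)^2/(4v_-v_+)$.

*Proof.* See Appendix A. $\square$

For $p=1$, we have $s=\sqrt{v_-v_+}$ and $\rho_1=(\sqrt{v_-}+\sqrt{v_+})^2/(4\sqrt{v_-v_+})$. Thus $\rho_1$ grows like the square root of $v_+/v_-$, whereas the loss from charging the true externality grows at least linearly.

If every latency has the form $\beta_e+\alpha_e\Phi^p$, the optimal toll also creates the convex potential
$$\sum_e\Big(\frac{\alpha_e\Phi_e^{p+1}}{p+1}+\beta_e\sum_\theta\frac{v_\theta\,\phi_e^\theta}{v_\theta+ps}\Big).$$
Its derivative in $\phi_e^\theta$ is the perceived cost divided by $v_\theta+ps$. Its minimizers are therefore exactly the equilibria, for any number of types.

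**Proposition 4.5 (Hidden Platooning Ability).** In the second example, if $1<\kappa\le3.5$, then $\rho^*=\kappa^{p/(p+2)}$, and a local rule attains this value.

*Proof.* See Appendix B. $\square$

## 5 Hardness of Beating the Convexity Gap

We now consider a planner who knows the whole instance and chooses the flow directly. Demands and output flows are rational, and the number of commodities is part of the input.

**Theorem 5.1.** Fix a cost map $\ell$ satisfying Assumption 2.1 and a number $r$ with $1\le r<\rho(\{\ell\})$. Unless P = NP, no polynomial-time algorithm finds a feasible flow whose social cost is at most $r$ times the minimum. This holds even on acyclic networks in which every edge has cost map $\ell$.

The reduction produces networks of two kinds. In the first, the traffic can be sorted so that the loads realize the convex envelope. In the second, every flow leaves almost every resource close to the average load.

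### 5.1 Two Tools

A *Label Cover* instance consists of a bipartite graph with sides $\mathcal U,\mathcal W$, alphabets $\Sigma,\Sigma'$, and a map $\pi_{vh}:\Sigma\to\Sigma'$ for each edge $vh$, where $v\in\mathcal U$ and $h\in\mathcal W$. Labels $\sigma_v\in\Sigma$ and $\sigma_h\in\Sigma'$ satisfy the edge if $\pi_{vh}(\sigma_v)=\sigma_h$. We use the following standard consequence of the PCP theorem [21] and parallel repetition [22], applied to the regular 3SAT instances of [18].

**Theorem 5.2 ([18, 21, 22]).** For every $\delta>0$, there are fixed alphabets and fixed degrees $D_0$ on $\mathcal U$ and $D$ on $\mathcal W$ for which it is NP-hard to distinguish between two cases:

- *Yes:* some labeling satisfies all edges.
- *No:* every labeling satisfies at most a fraction $\delta$ of the edges.

In the No case $1/D\le\delta$, since one edge at each $h$ can always be satisfied.

The second tool supplies lifts that have few short cycles and make different arcs nearly independent.

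**Lemma 5.3.** Let $0<\varepsilon<1$ and $K=\lceil\varepsilon^{-2}\rceil$. For all positive integers $q,L$, there are an integer $n$, permutations $\omega_{j,k}$ of $[n]$ for $j\in[q]$ and $k\in[K]$, and a set $\mathcal Z\subseteq[n]$ with $|\mathcal Z|\le\varepsilon n$, such that:

(i) no point outside $\mathcal Z$ is fixed by a nonempty reduced word of length at most $L$;

(ii) for $j\ne j'$ and all $u,u':[n]\to[0,1]$, with $k$ and $w$ uniform,
$$\mathbb E_{k,w}\big[u(\omega_{j,k}w)\,u'(\omega_{j',k}w)\big]\le\mathbb E[u]\,\mathbb E[u']+\varepsilon .$$

*Proof.* See Appendix C. $\square$

It matters that $K$ does not depend on $L$, because $L$ will be chosen after $K$.

### 5.2 Proof of Theorem 5.1

**Constants.** By the definition of $\rho$ and the continuity of $c$, there are integers $M,Q$ and vectors $y_1,\dots,y_M\in\frac1Q\mathbb Z_{\ge0}^\Theta$, not necessarily distinct, such that
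$$x=\frac1M\sum_jy_j,\qquad \bar c=\frac1M\sum_jc(y_j),\qquad c(x)>r\bar c .$$
Let $\mathcal I$ be the set of *layers* $\iota=(\theta,i)$ with $1\le i\le Q\max_jy_j^\theta$. For each layer, put
$$\mathcal S_\iota=\{j\in[M]:Qy_j^\theta\ge i\},\qquad \mu_\iota=|\mathcal S_\iota|/M .$$
For $X\in\mathbb R_{\ge0}^{\mathcal I}$, let $\operatorname{load}(X)$ be the vector with coordinates $\frac1Q\sum_iX_{(\theta,i)}$. Then
$$\operatorname{load}\big((\mathbb 1[j\in\mathcal S_\iota])_\iota\big)=y_j,\qquad \operatorname{load}(\mu)=x .$$

Choose $c_1$ with $r\bar c<c_1<c(x)$. Choose $\eta>0$ such that $c(\operatorname{load}(X))\ge c_1$ whenever $\|X-\mu\|_\infty\le\eta$. Finally, choose $\delta>0$ so small that
$$c_2:=\big(1-\delta-3\delta|\mathcal I|/\eta^2\big)\,c_1>r\bar c .$$
Take a Label Cover instance for this $\delta$, and set $\varepsilon=\delta/|\Sigma|^2$ and $K=\lceil\varepsilon^{-2}\rceil$.

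**The network.** Start with the following choice system.

- The agents are the pairs $(v,\iota)\in\mathcal U\times\mathcal I$. Each has one option for every $\sigma\in\Sigma$.
- The resources are the triples $(h,z,k)$ with $h\in\mathcal W$, $z:\Sigma'\to[M]$, and $k\in[K]$.
- Option $\sigma$ of agent $(v,\iota)$ has an arc to $(h,z,k)$ if $vh$ is an edge and $z(\pi_{vh}(\sigma))\in\mathcal S_\iota$.

The arcs with $k=1$ form a multigraph whose degrees are bounded by a constant $\Delta_0$. Color them properly with $q=2\Delta_0$ colors. If such an arc has color $j$, give its counterpart with index $k$ the color $(j,k)$. This properly colors the whole system, whose degrees are at most $\Delta=K\Delta_0$.

Apply Lemma 5.3 with $L=2\Delta^2$. The resulting permutations are fixed objects, independent of the instance. Lift the system, and let $T$ be the number of lifted resources $(h,z,k,w)$. Delete those with $w\in\mathcal Z$.

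By Lemma 3.2, we can now apply Lemma 3.1. Make every remaining resource a chain of $J$ edges, with $J$ chosen below. All edges, including connectors, have cost map $\ell$. For $\iota=(\theta,i)$, agent $(v,\iota,w)$ has demand $1/(QD)$, all of type $\theta$.

A feasible flow is given by the fractions $u_{v,\iota,\sigma}(w)$ that agent $(v,\iota,w)$ assigns to its options $\sigma$. For every lifted resource, deleted or not, define
$$X_\iota(h,z,k,w)=\frac1D\sum_{v\sim h}\ \sum_{\sigma:\,z(\pi_{vh}(\sigma))\in\mathcal S_\iota}u_{v,\iota,\sigma}(\omega_{j,k}w). \tag{6}$$
In each summand, $(j,k)$ is the color of the corresponding arc. The indices $j$ of different summands are distinct and do not depend on $k$. Each remaining resource carries exactly $\operatorname{load}(X)$.

Call a flow *balanced* if
$$\mathbb E\,(X_\iota-\mu_\iota)^2\le3\delta\qquad\forall\iota\in\mathcal I,$$
where the average is over all $T$ lifted resources. This property can be checked in polynomial time.

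**Balanced flows are expensive.** By Markov's inequality, at most a fraction $3\delta|\mathcal I|/\eta^2$ of the resources have $\|X-\mu\|_\infty>\eta$. At most a fraction $\varepsilon\le\delta$ were deleted. Hence a balanced flow costs at least $JTc_2$.

**In the Yes case there is a cheap flow.** Take a labeling that satisfies all edges, and send every agent $(v,\iota,w)$ along option $\sigma_v$. Then (6) equals $\mathbb 1[z(\sigma_h)\in\mathcal S_\iota]$, so $\operatorname{load}(X)=y_{z(\sigma_h)}$. As $z$ varies, $z(\sigma_h)$ is uniform on $[M]$. The chains therefore cost at most $JT\bar c$ in total.

Each connector costs at most a constant. Since $c_2>r\bar c$, we can take $J$ to be a constant multiple of the number of connectors and obtain $r\min_fC(f)<JTc_2$. The network has polynomial size.

**In the No case every flow is balanced.** Fix a flow and a layer $\iota$. Let $\bar u_{v,\sigma}=\mathbb E_w\,u_{v,\iota,\sigma}(w)$, and define a probability distribution on $\Sigma'$ by
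$$\nu_h(b)=\frac1D\sum_{v\sim h}\ \sum_{\sigma:\,\pi_{vh}(\sigma)=b}\bar u_{v,\sigma}.$$
For fixed $(h,z)$, the mean of (6) over $(k,w)$ is
$$\bar X(h,z)=\sum_{b\in\Sigma'}\nu_h(b)\,\mathbb 1[z(b)\in\mathcal S_\iota].$$

The sum (6) has at most $D|\Sigma|$ terms. Each term has variance at most its mean $\bar u_{v,\sigma}$, and these means sum to at most $D$. By Lemma 5.3(ii), two distinct terms have covariance at most $\varepsilon$. Therefore
$$\operatorname{Var}_{k,w}X_\iota\le\frac1D+\varepsilon|\Sigma|^2\le2\delta. \tag{7}$$

For uniform $z$, the values $z(b)$ are independent. So $\bar X(h,z)$ has mean $\mu_\iota$ and variance at most $\sum_b\nu_h(b)^2$.

Now label each $v$ at random according to $\bar u_{v,\cdot}$ and each $h$ according to $\nu_h$, all independently. The expected fraction of satisfied edges is $\mathbb E_h\sum_b\nu_h(b)^2$, which is therefore at most $\delta$. Adding this bound to (7) gives $\mathbb E(X_\iota-\mu_\iota)^2\le3\delta$.

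**Conclusion.** A flow within a factor $r$ of the optimum is unbalanced in the Yes case and balanced in the No case. An algorithm that finds such a flow would decide the problem in Theorem 5.2. $\square$

### 5.3 Local Tolls and Centralized Routing

**Corollary 5.4.** Assume the hypotheses of Theorem 4.3 and P ≠ NP. Suppose that a polynomial-time algorithm finds flows within a constant factor $r$ of the optimum for all games with cost maps in $\mathcal L$. Then, for every $\varepsilon>0$, some local toll rule that depends only on class totals has $\mathrm{PoA}(\tau)\le r+\varepsilon$.

*Proof.* Theorem 5.1, applied to each $\ell\in\mathcal L$, gives $r\ge\rho(\mathcal L)$. Apply Theorem 4.3. $\square$

For polynomial costs, the convexity gap is exactly the approximation threshold.

**Proposition 5.5.** Fix a finite family $\mathcal L$ of polynomial cost maps with nonnegative rational coefficients and positive constant terms. For every fixed $r>\rho(\mathcal L)$, a flow within a factor $r$ of the optimum can be found in polynomial time.

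*Proof.* See Appendix D. $\square$

## 6 Numerical Example

The Stockholm survey quoted in [1] reports values of time of $0.19$, $0.98$, and $3.30$ SEK/min. The first two rows below follow from (5).

The last two rows concern the platooning example with $\kappa=2$. Replacing $x_2$ by $\kappa x_2$ turns its social cost into that of the first example with values of time $1$ and $1/\kappa$. Its convexity gap is therefore also given by (5).

| | $p=1$ | $p=4$ |
|---|---|---|
| Values of time: reference value $s$ (SEK/min) | 0.79 | 0.96 |
| Values of time: best local price of anarchy and hardness threshold | 1.60 | 2.11 |
| Platooning: best local price of anarchy, distinguishable types | 1.03 | 1.05 |
| Platooning: best local price of anarchy, indistinguishable types | 1.26 | 1.59 |

For the Stockholm values, the marginal social cost toll has price of anarchy above $4.85$ already for $p=1$, although it uses more information than the optimal toll. The last two rows show that Theorem 4.3 fails without the hypothesis that costs depend only on class totals.

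## 7 Conclusions

For finitely many types with continuous, positive, nondecreasing costs, we determined the best worst-case efficiency of continuous, nonnegative local tolls. Under the conditions of Theorem 4.3, it equals the convexity gap, which no polynomial-time planner can beat unless P = NP.

Two questions remain open. When $\rho^*>\rho$, the lower bound $\rho^*$ is proved only for local rules, and efficiently computable tolls that use the whole instance may do better. Also, the hardness proof uses many commodities, so it does not determine the threshold for a single source and destination.

## References

[1] F. Farokhi, W. Krichene, A. M. Bayen, and K. H. Johansson, "A necessary and sufficient condition for the existence of potential functions for heterogeneous routing games," arXiv:1312.1075, 2013.

[2] M. Beckmann, C. B. McGuire, and C. B. Winsten, *Studies in the Economics of Transportation*, Yale University Press, 1956.

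[3] S. C. Dafermos, "Toll patterns for multiclass-user transportation networks," *Transportation Science*, vol. 7, 1973.

[4] L. Engelson and P. O. Lindberg, "Congestion pricing of road networks with users having different time values," in *Mathematical and Computational Models for Congestion Charging*, Springer, 2006.

[5] R. Cole, Y. Dodis, and T. Roughgarden, "Pricing network edges for heterogeneous selfish users," *STOC*, 2003.

[6] L. Fleischer, K. Jain, and M. Mahdian, "Tolls for heterogeneous selfish users in multicommodity networks and generalized congestion games," *FOCS*, 2004.

[7] G. Karakostas and S. G. Kolliopoulos, "Edge pricing of multicommodity networks for heterogeneous selfish users," *FOCS*, 2004.

[8] H. Yang and H.-J. Huang, "The multi-class, multi-criteria traffic network equilibrium and systems optimum problem," *Transportation Research B*, vol. 38, 2004.

[9] P. N. Brown and J. R. Marden, "The robustness of marginal-cost taxes in affine congestion games," *IEEE Transactions on Automatic Control*, vol. 62, 2017.

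[10] P. N. Brown and J. R. Marden, "Optimal mechanisms for robust coordination in congestion games," *IEEE Transactions on Automatic Control*, vol. 63, 2018.

[11] N. Mehr and R. Horowitz, "Pricing traffic networks with mixed vehicle autonomy," arXiv:1904.01226, 2019.

[12] D. A. Lazar and R. Pedarsani, "The role of differentiation in tolling of traffic networks with mixed autonomy," arXiv:2103.13553, 2021.

[13] T. Roughgarden, "Intrinsic robustness of the price of anarchy," *Journal of the ACM*, vol. 62, 2015.

[14] U. Nadav and T. Roughgarden, "The limits of smoothness: A primal-dual framework for price of anarchy bounds," *WINE*, 2010.

[15] V. Bilò, "A unifying tool for bounding the quality of non-cooperative solutions in weighted congestion games," *Theory of Computing Systems*, vol. 62, 2018.

[16] D. Paccagnan, R. Chandan, B. L. Ferguson, and J. R. Marden, "Optimal taxes in atomic congestion games," arXiv:1911.09806, 2019.

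[17] D. Paccagnan and M. Gairing, "In congestion games, taxes achieve optimal approximation," arXiv:2105.07480, 2021.

[18] U. Feige, "A threshold of ln n for approximating set cover," *Journal of the ACM*, vol. 45, 1998.

[19] M. Andrews and L. Zhang, "Hardness of the undirected edge-disjoint paths problem," *STOC*, 2005.

[20] M. J. Smith, "The existence, uniqueness and stability of traffic equilibria," *Transportation Research B*, vol. 13, 1979.

[21] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *Journal of the ACM*, vol. 45, 1998.

[22] R. Raz, "A parallel repetition theorem," *SIAM Journal on Computing*, vol. 27, 1998.

[23] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, 1963.

[24] A. Broder and E. Shamir, "On the second eigenvalue of random regular graphs," *FOCS*, 1987.

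## Appendix A. Proof of Proposition 4.4

By (5), $v+ps=Av^{1/(p+1)}$ at $v=v_\pm$. The right side is concave, so
$$v+ps\le Av^{1/(p+1)}\qquad\forall v\in[v_-,v_+]. \tag{8}$$

*Upper bound.* We verify (2) with $d=\mathbf 1$ and $r=\rho_p$. Let $Y=\sum_\theta y^\theta$, and write $\sum_\theta v_\theta y^\theta=vY$ with $v\in[v_-,v_+]$. The inequality is linear in $\xi$, so it suffices to treat $\xi(\Phi)=\Phi^j$ for $0\le j\le p$. It then reads
$$(v+js)\,\Phi^jY-js\,\Phi^{j+1}\le\rho_p\,vY^{j+1}.$$
The maximum of the left side over $\Phi\ge0$ is
$$s\Big(1+\frac{v/s-1}{j+1}\Big)^{j+1}Y^{j+1}.$$
Since $v/s-1>-1$, the coefficient of $Y^{j+1}$ is nondecreasing in $j$. At $j=p$ it equals $(v+ps)^{p+1}/((p+1)^{p+1}s^p)$, which is at most $\rho_pv$ by (8). Thus $\mathrm{PoA}(\tau)\le\rho_p$.

*Lower bound.* Let $\xi(\Phi)=1+\Phi^p$, and let $\mathbf e_\pm$ correspond to types with values $v_\pm$. The loads $y_\pm=T\mathbf e_\pm/z_\pm$ satisfy $c(y_\pm)\sim T^{p+1}$ as $T\to\infty$.

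Write $W=\sum_\theta v_\theta x^\theta$. Both loads satisfy $W+ps\Phi=AT$, and so do their convex combinations. By the mean value theorem, $s\in[v_-,v_+]$. Hence some convex combination $x$ has $W=s\Phi$.

For this combination, $\Phi=AT/((p+1)s)$ and $c(x)\sim s\Phi^{p+1}=\rho_pT^{p+1}$. Therefore
$$\rho_p\le\rho\le\rho^*\le\mathrm{PoA}(\tau)\le\rho_p .$$

*The marginal social cost toll.* Suppose that its price of anarchy is at most $r$, and take $d$ from Theorem 3.5. Let $\xi(\Phi)=1+\Phi$ and $\chi=(v_-+v_+)/(2\sqrt{v_-v_+})$. Insert
$$x=T\mathbf e_-/\sqrt{v_-},\qquad y=T\mathbf e_+/(\chi\sqrt{v_+})$$
into (2). Dividing by $T^2$ and letting $T\to\infty$ gives $1-2d_-+2d_+\le r/\chi^2$. Exchange the two types and add the two inequalities. This yields $r\ge\chi^2$. $\square$

## Appendix B. Proof of Proposition 4.5

*Lower bound.* Fix $d$ and put $\delta=d_2/d_1$. Both types have the same cost, so the numerator in Definition 4.1 equals $c(x)$ whenever $d\cdot x=d\cdot y$.

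Taking $x=T\delta\mathbf e_1$ and $y=T\mathbf e_2$ with $T\to0$ gives $R(d)\ge\delta$. Exchanging $x$ and $y$ and letting $T\to\infty$ gives $R(d)\ge\kappa^p/\delta^{p+1}$. The larger of these two bounds is at least $\kappa^{p/(p+2)}$.

*Upper bound.* Now set
$$\nu=\frac p{p+2},\qquad \delta=\kappa^\nu,\qquad u(x)=x_1+\delta x_2,\qquad V(u)=\frac\beta\delta\,u+\alpha u^{p+1}.$$
We claim that
$$V(u(x))\le c(x)\le\delta V(u(x)). \tag{9}$$
For the terms containing $\beta$, this is $u/\delta\le x_1+x_2\le u$. For the terms containing $\alpha$, homogeneity lets us assume $u(x)=1$. We must then show that
$$h(x_2)=\big(1-(\delta-1)x_2\big)\big(1+(\kappa-\delta)x_2\big)^p$$
lies in $[1,\delta]$ for $0\le x_2\le1/\delta$.

The endpoint values are $1$ and $\kappa^p/\delta^{p+1}=\delta$. Since $\ln h$ is concave, it suffices to show that its derivative at $1/\delta$ is nonnegative. That derivative, divided by $\delta$, equals
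$$p(1-\kappa^{\nu-1})-(\kappa^\nu-1)=\nu\int_1^\kappa z^{\nu-1}\,\frac{2-z}{z}\,\mathrm dz\ \ge\ \nu\,2^{\nu-1}\,(2\ln\kappa-\kappa+1).$$
The inequality holds because $z^{\nu-1}$ is decreasing and $2-z$ changes sign at $z=2$. The last factor is concave in $\kappa$, vanishes at $1$, and is positive at $3.5$. This proves (9).

Charge the toll $\tau(x)=\kappa^pV'(u(x))-\ell^1(x)$. It is nonnegative because $\delta\le\kappa^p$ and $x_1+\kappa x_2\le\kappa u(x)$. Take $d=\delta\kappa^{-p}(1,\delta)$. By (9) and the convexity of $V$, the left side of (2) satisfies
$$c(x)+\delta V'(u(x))\big(u(y)-u(x)\big)\le\delta V(u(y))\le\delta c(y).$$
Hence $\mathrm{PoA}(\tau)\le\delta$. $\square$

## Appendix C. Proof of Lemma 5.3

Choose the permutations independently and uniformly, and let $n\to\infty$.

The difference between the two sides of (ii) is affine in each of $u$ and $u'$. It therefore suffices to treat the indicator functions of sets $\mathcal A,\mathcal A'\subseteq[n]$. The variables
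$$Y_k=|\omega_{j,k}^{-1}\mathcal A\cap\omega_{j',k}^{-1}\mathcal A'|,\qquad k\in[K],$$
are independent and hypergeometric, with mean $|\mathcal A||\mathcal A'|/n$. Hoeffding's bound for sampling without replacement [23] gives $\mathbb E\,e^{t(Y_k-\mathbb EY_k)}\le e^{t^2n/8}$. Consequently,
$$\Pr\Big[\sum_k(Y_k-\mathbb EY_k)>\varepsilon Kn\Big]\le e^{-2\varepsilon^2Kn}\le e^{-2n}.$$
There are at most $q^24^n$ choices of $(j,j',\mathcal A,\mathcal A')$. Since $4<e^2$, property (ii) holds with probability tending to one.

For (i), we use the exposure argument of [24]. Fix a nonempty reduced word of length at most $L$ and a starting point, and reveal the trajectory one step at a time. While the visited points are distinct, the next value has not yet been revealed, because the word is reduced. It is uniform over at least $n-L$ points. The probability that the trajectory ever revisits a point is therefore at most $L^2/(n-L)$.

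Let $\mathcal Z$ be the set of points fixed by some such word. The number of words does not depend on $n$, so $\mathbb E|\mathcal Z|=O(1)$. By Markov's inequality, $|\mathcal Z|\le\varepsilon n$ with probability tending to one. $\square$

## Appendix D. Proof of Proposition 5.5

Let $p$ be the maximum degree, let $\Lambda\ge1$ bound the total demand, and fix a small rational $\varepsilon\in(0,1)$. Choose a rational $\eta\in(0,1]$, with $1/\eta$ polynomial in $\Lambda$, such that
$$\ell(z+\eta\mathbf 1)\le\ell(z)+\varepsilon\ell(0)\qquad\forall\ell\in\mathcal L,\ z\in[0,2\Lambda]^\Theta .$$
Let $\mathcal Q$ be the grid whose coordinates take the values $\eta(1+\varepsilon)^j$, $j\ge0$, up to the first value that is at least $\Lambda$. Since $\Theta$ is fixed, $|\mathcal Q|$ is polynomial in the input length.

Solve the linear program that minimizes $\sum_e\sum_{u\in\mathcal Q}\ell_e(u)\cdot y_{e,u}$, subject to the multicommodity flow constraints and
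$$\phi_e=\sum_uy_{e,u},\qquad 0\le y_{e,u}\le\lambda_{e,u}\,u,\qquad \lambda_{e,u}\ge0,\qquad\sum_u\lambda_{e,u}=1 .$$
Rounding the loads of an optimal flow up to the grid gives a feasible solution of value at most $((1+\varepsilon)^p+\varepsilon)\min_fC(f)$. On the other hand, every feasible solution satisfies
$$\frac{c_{\ell_e}(\phi_e)}{\rho(\mathcal L)}\le\hat c_{\ell_e}(\phi_e)\le\sum_{u:\,\lambda_{e,u}>0}\lambda_{e,u}\,c_{\ell_e}\Big(\frac{y_{e,u}}{\lambda_{e,u}}\Big)\le\sum_u\ell_e(u)\cdot y_{e,u}.$$
Decompose the computed flow into paths and discard its cycles, which cannot increase the social cost. The result is within a factor $((1+\varepsilon)^p+\varepsilon)\rho(\mathcal L)$ of the optimum. This factor is at most $r$ for small $\varepsilon$. $\square$
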